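# Polynomial Penalty Functions with Certified Minima: A Singly Exponential Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that smoothed exact penalty methods reach a global optimum assume that a nonconvex penalty function can be minimized globally. For polynomial problems, a penalty function with sum-of-squares multipliers carries a proof of its own global lower bound. We estimate the degree that such a function needs. Consider a problem with $n$ variables, $m$ constraints, degree at most $d$ and normalized coefficients, in which one constraint defines the unit ball. Let $B=2^{(n+\log_2 md)^{O(1)}}$. For $0<\delta\le\varepsilon\le1/2$, degree $B\varepsilon^{-1/2}\log^2(1/\delta)$ suffices to certify the lower bound $\varphi(\delta)-\varepsilon$, where $\varphi(\delta)$ is the optimal value with all constraints relaxed by $\delta$. If the relaxed problem is infeasible, degree $B\log(1/\delta)$ suffices to certify infeasibility. Thus the exact penalty parameter enters only through its logarithm. For rational data, the bounds are singly exponential in $n$ and polynomial in the bit size. An example shows that exponential growth in $n$ is necessary for infeasibility certificates.

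## Keywords

Constrained Optimization, Exact Penalty Function, Perturbation Function, Sum of Squares, Positivstellensatz

## 1. Introduction

We study the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,$$

where $f,g_j$ are real polynomials in $n$ variables of degree at most $d$, with $d\ge2$. Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. Our standing assumption is as follows.

**(A1)** $\|f\|\le1$, $\|g_j\|\le1$ for all $j$, and $g_m=(x_1^2+\dots+x_n^2-1)/(n+1)$.

Any problem with a known bound on its feasible set can be put in this form. Define

$$\mathcal F_\delta=\{x\mid g_j(x)\le\delta,\ j=1,\dots,m\},\qquad \varphi(\delta)=\inf_{\mathcal F_\delta}f,\qquad f^*=\varphi(0).$$

The exact penalty function $f+\rho\sum_j\max\{g_j,0\}$ goes back to Zangwill [1]. Smooth approximations of it, and of its square-root variant, were studied by Pinar and Zenios [2], Meng *et al.* [3] and Liu [4]. The analysis in [4] rests on the threshold of exactness for $\rho$ and on the perturbation function $\varphi$. To reach $f^*$, it also needs a global minimizer of each smoothed function, and the method cannot verify that one has been found.

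We ask how complicated a smooth penalty function must be if its global lower bound is to be verifiable. Consider

$$F(x)=f(x)+\sum_{j=1}^m\sigma_j(x)g_j(x),$$

where each $\sigma_j$ is a sum of squares of polynomials. Then $F\le f$ on $\mathcal F_0$. If $F-\gamma$ is also a sum of squares, it follows that $f^*\ge\gamma$. Accordingly, let

$$Q_k=\Big\{\sigma_0-\sum_j\sigma_jg_j\ \Big|\ \sigma_0,\dots,\sigma_m\text{ sums of squares},\ \deg\sigma_0\le2k,\ \deg(\sigma_jg_j)\le2k\Big\}.$$

Maximizing $\gamma$ subject to $f-\gamma\in Q_k$ is the semidefinite program of Lasserre [5]. Its value tends to $f^*$ by the theorem of Putinar [6]. The relation $-1\in Q_k$ certifies infeasibility.

Nie and Schweighofer [7] gave a bound for the order $k$ that is exponential in a power of $1/\varepsilon$, where $\varepsilon$ is the error. Polynomial bounds involving Łojasiewicz exponents were obtained by Baldi and Mourrain [8] and by Heijmans-Kuryatnikova *et al.* [9]. Recently, Taveira Blomenhofer *et al.* [10] and Zhao and Gan [11] showed that, for fixed constraints, the worst-case error is $\Theta(k^{-2}\log^4k)$.

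This leaves the question of how the order depends on the size and the degeneracy of the problem. For rational data, the margin of infeasibility can be doubly exponentially small in $n$. Bounds that are polynomial in the inverse margin are then doubly exponential. The general bound of Lombardi, Perrucci and Roy [12] is a tower of five exponentials. It allows products of constraints, needs no compactness, and does not depend on the coefficients.

In this paper we prove that there is an absolute constant $C$ such that, with

$$\nu=n+\log_2(md),\qquad B=2^{\nu^C},$$

the following statements hold under (A1) for $0<\delta\le\varepsilon\le1/2$:

- If $\mathcal F_\delta=\emptyset$, then $-1\in Q_k$ for $k\ge B\log(1/\delta)$.
- If $\mathcal F_\delta\ne\emptyset$, then $f-\varphi(\delta)+\varepsilon\in Q_k$ for $k\ge B\varepsilon^{-1/2}\log^2(1/\delta)$.

No constraint qualification is required. The optimal rate of [10] [11] follows, with a constant controlled by $n,m,d$ and the parameters of an exact penalty function. For rational data of bit size $\tau$, every infeasible problem satisfying (A1) has a certificate of order $B\tau$. To our knowledge, this is the first singly exponential degree bound for general systems with a ball constraint. The ball is used in the proof, so the noncompact problems allowed in [4] are not covered.

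Several of our tools are borrowed. Reweighting a moment functional by squares to concentrate it is an idea used by Barak, Kothari and Steurer [13]. Multiplying a certificate by Chebyshev polynomials goes back to Stengle [14]. Thom encodings, infinitesimal deformations and critical point arguments are standard in real algebraic geometry [15], and Mahler measures of resultants appear in Philippon [16]. The main new step is Theorem 2.1, which produces a real feasible point from complex points at which singly exponentially many test polynomials have nearly real values.

Section 2 proves that theorem. Section 3 applies it to a smoothed moment functional and derives the main result. Section 4 treats exact penalty functions and rational data, and gives the lower bound.

## 2. From Nearly Real Points to Real Points

We call a number *moderate* if it is at most $2^{\nu^C}$ for an absolute constant $C$. A bounded number of operations $D\mapsto2^{O((n\log D)^3)}$ preserves this property. All $O$-constants are absolute.

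**Definition 2.1** For nonzero $a,b\in\mathbb C$, let $\operatorname{ld}(a,b)=\min\{|w|\mid e^w=a/b\}$. Put $\operatorname{ld}(0,0)=0$ and $\operatorname{ld}(a,0)=\operatorname{ld}(0,a)=\infty$. A complex number $a$ is *$\theta$-real* if $\operatorname{ld}(a,\bar a)\le\theta$. It is *$\theta$-positive* if, in addition, $\operatorname{Re}a>0$.

We use the following elementary properties.

(I) The function $\operatorname{ld}$ satisfies the triangle inequality, and $\operatorname{ld}(a,b)\le\theta$ is a closed condition in $\mathbb C^2$. For $a,b\ne0$, we have $|1-a/b|\ge\frac12\min\{1,\operatorname{ld}(a,b)\}$.

(II) A nonzero number is $\theta$-real exactly when its argument is within $\theta/2$ of $\pi\mathbb Z$. Tolerances add under products and quotients. For $\theta\le1$, the $\theta$-positive numbers together with $0$ form a convex cone.

The first lemma is a complex version of Thom's lemma.

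**Lemma 2.1** *Let $w,w'$ be roots of a nonzero polynomial $P\in\mathbb C[T]$. If $\operatorname{ld}(P^{(j)}(w'),P^{(j)}(w))\le1/5$ for all $j\ge1$, then $w=w'$.*

*Proof* Put $c_j=(w'-w)^jP^{(j)}(w)$ and $c=\max_j|c_j|$. Since $e^{1/5}-1<1/4$, Taylor's formula gives

$$\Big|\sum_{i\ge1}c_{j+i}/i!\Big|\le|c_j|/4\qquad(j\ge0).$$

Hence $c\le(1/4+e-2)c$, so $c=0$. Taking $j=\deg P$ gives $w=w'$. ∎

Let $\Bbbk$ be a countable subfield of $\mathbb R$, let $K=\Bbbk(u)$ be a rational function field in finitely many variables, and let $K^a$ be its algebraic closure. We use the Weil height $\operatorname{ht}$ on $K^a$ defined by the prime divisors of projective space [17, Chapter 1]. It has the following properties.

- On $K$, it is the larger of the degrees of the reduced numerator and denominator.
- It is invariant under inversion and under conjugation over $K$.
- A polynomial over $\Bbbk$ of degree at most $e$ in each of $a_1,\dots,a_s$ has height at most $e\sum_i\operatorname{ht}(a_i)$.
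- The height of a root of a polynomial is at most the sum of the heights of its coefficients.

An *$M$-test set* consists of at most $M$ nonzero polynomials in $\Bbbk[u]$ of degree at most $M$. A $\Bbbk$-embedding $K^a\to\mathbb C$ *passes* the test set if all its members become $1/M$-real. We identify elements with their images, and a bar always means complex conjugation.

**Lemma 2.2** *Let $D\ge20$ be an integer and let $a=(a_1,\dots,a_r)\in(K^a)^r$. Suppose that $r$, $[K(a):K]$ and all $\operatorname{ht}(a_i)$ are at most $D$. There is an $M$-test set, with $M=2^{O(\log^3D)}$, such that for every embedding that passes it, some $\sigma\in\operatorname{Aut}(K^a/K)$ satisfies*

$$\operatorname{ld}(\sigma a_i,\bar a_i)\le1/D,\qquad i=1,\dots,r.$$

*The same test set serves all conjugates of $a$.*

*Proof* Append to $a$ the values at $a_i$ of all derivatives of the minimal polynomial of $a_i$, for each $i$, and delete the zero entries. The length $r$ and the heights are now $D^{O(1)}$. Let $a^{(1)}=a,a^{(2)},\dots$ be the distinct conjugate tuples. There are at most $D$ of them. By Lemma 2.1, under every embedding any two have $\operatorname{ld}>1/5$ in some coordinate.

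*Step 1. Separating monomials.* We construct a list $\mathcal S\subset\{0,1\}^r$ of length $O(r^2)$ with the following property. Whenever $\varrho\in(\mathbb C\setminus\{0\})^r$ has $\max_i\operatorname{ld}(\varrho_i,1)>1/D$, at least a quarter of the $\alpha\in\mathcal S$ satisfy

$$\operatorname{ld}(\varrho^\alpha,1)>1/(4D).\tag{1}$$

Write $\varrho_i=\exp(s_i+\mathrm it_i)$ with $|t_i|\le\pi$. Say that $\alpha$ *detects* $\varrho$ if $|\alpha\cdot s|$ or $\operatorname{dist}(\alpha\cdot t,2\pi\mathbb Z)$ exceeds $1/(4D)$. This implies (1).

Some $|s_i|$ or $|t_i|$ exceeds $1/(2D)$. Pairing the vectors that differ only in this coordinate shows that at least half of $\{0,1\}^r$ detects $\varrho$. The detecting set is determined by the position of $(s,t)$ relative to $2^{O(r)}$ hyperplanes in $\mathbb R^{2r}$, so there are $2^{O(r^2)}$ such sets. By Hoeffding's inequality, a random list fails for a given set with probability at most $e^{-|\mathcal S|/8}$. A union bound gives $\mathcal S$.

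*Step 2. The test set.* Put $s=\lceil4\log(2D)\rceil$, $\gamma=(8D)^{-s-2}$ and $T=\gamma^{-2}$. For $\alpha_1,\dots,\alpha_s\in\mathcal S$, let $y_{wl}=(a^{(w)})^{\alpha_l}$ and

$$\Phi(\zeta)=\sum_w\prod_{l=1}^s\frac{\zeta_l}{\zeta_l-y_{wl}},\qquad V(\zeta)=\prod_{w,l}(\zeta_l^T-y_{wl}^T),\qquad U=\Phi V.$$

The polynomials $U,V$ have at most $(DT+1)^s$ terms each. Their coefficients lie in $K$, by Galois invariance, and have height at most $TD^{O(1)}$. The test set consists of the numerators and denominators of their nonzero coefficients, for all choices of the $\alpha_l$. Its size and degrees are $2^{O(\log^3D)}$, and it depends only on the orbit of $a$.

*Step 3. Asymmetry of $\Phi$.* Suppose that an embedding passes the test set but no $\sigma$ exists. Step 1 applies to the coordinatewise ratios $a^{(w)}/a$ for $w\ge2$ and $a^{(w)}/\bar a$ for $w\ge1$. Since $2D(3/4)^s<1$, a greedy choice gives $\alpha_1,\dots,\alpha_s$ such that each ratio satisfies (1) for some $\alpha_l$.

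Choose $\gamma_l\in[\gamma,4D\gamma]$ so that $\zeta_l=e^{\gamma_l}y_{1l}$ satisfies

$$\big|\log|\zeta_l/y_{wl}|\big|\ge\gamma\qquad\text{for all }w.\tag{2}$$

This is possible because the excluded set has measure at most $2D\gamma$.

The first summand of $\Phi(\zeta)$ is at least $(4D\gamma)^{-s}$. By (I) and (2), every factor in $\Phi(\zeta)$ or $\Phi(\bar\zeta)$ has modulus at most $2/\gamma$. By (1), each remaining summand of $\Phi(\zeta)$, and each summand of $\Phi(\bar\zeta)$, has a factor of modulus at most $16D$. Therefore

$$|\Phi(\zeta)|-|\Phi(\bar\zeta)|\ge(4D\gamma)^{-s}-32D^2(2/\gamma)^{s-1}\ge1.\tag{3}$$

*Step 4. Near symmetry of $\Phi$.* Put $V_0=\prod_{w,l}\max\{|\zeta_l|,|y_{wl}|\}^T$ and $\Phi_0=D(2/\gamma)^s$. Consider the torus on which the coordinates have moduli $|\zeta_l|$. By (2) and $e^{-\gamma T}\le\gamma$, we have $|V|\ge V_0/2$ and $|\Phi|\le\Phi_0$ there, and the moduli of the terms of $V$ add up to at most $2V_0$. Cauchy's estimate bounds each term of $U$ by $2V_0\Phi_0$.

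Every coefficient $c$ of $U$ or $V$ satisfies $|c-\bar c|\le2|c|/M$. It follows that

$$|\Phi(\bar\zeta)-\overline{\Phi(\zeta)}|\le\frac{|U(\bar\zeta)-\overline{U(\zeta)}|+\Phi_0|V(\bar\zeta)-\overline{V(\zeta)}|}{|V(\bar\zeta)|}\le\frac{16(DT+1)^s\Phi_0}{M}.$$

For a suitable $M=2^{O(\log^3D)}$, this contradicts (3). ∎

**Lemma 2.3** *Let $D\ge20$ and $s\ge1$ be integers. Let $E\subset K^a$ be a Galois-stable set of at most $D$ elements of height at most $D$. There is an $M$-test set, with $M=2^{O((s\log D)^3)}$, such that every embedding that passes it gives an involution $a\mapsto a^\dagger$ of $E$ with the following properties:*

*(i) $\operatorname{ld}(a^\dagger,\bar a)\le1/D$ for all $a\in E$;*

*(ii) on any $s$ elements, $\dagger$ agrees with a $K$-automorphism of $K^a$.*

*Proof* Let $P_a$ be the minimal polynomial of $a$. Apply Lemma 2.2, with parameter $D^{O(s)}\ge D$, to each $s$-tuple from $E$, enlarged by the values $P_a^{(j)}(a)$ of its entries. Take the union of the test sets.

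Suppose that two tuples contain $a$ and give automorphisms $\sigma,\sigma'$. The values of $P_a^{(j)}$ at $\sigma a$ and $\sigma'a$ are within $2/D$ of each other in $\operatorname{ld}$. Lemma 2.1 gives $\sigma a=\sigma'a$, and we call this element $a^\dagger$. Then (i) and (ii) hold. Likewise, $P_a^{(j)}(a^{\dagger\dagger})$ is within $2/D$ of $P_a^{(j)}(a)$, so $a^{\dagger\dagger}=a$. ∎

We now obtain the main result of this section. It needs no compactness and no bound on the coefficients.

**Theorem 2.1** *Let $G_1,\dots,G_m$ be nonzero real polynomials in $n$ variables of degree at most $d$. There are a moderate integer $D$ and a family $\mathcal H$ of at most $D$ nonzero real polynomials of degree at most $D$ with the following property. Suppose that, on a nonempty open subset of $\mathbb C^n$, all members of $\mathcal H$ are $1/D$-real and all $G_j$ have positive real part. Then some $x\in\mathbb R^n$ satisfies $G_j(x)>0$ for all $j$.*

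*Proof* We move a complex point along $n$ successive curves, gaining one equation each time. All tests are chosen in advance, so the losses in Lemmas 2.2 and 2.3 do not accumulate over the $n$ moves.

*Step 1. The equations.* Let $\Bbbk$ be the field generated by the coefficients of the $G_j$, and let $K=\Bbbk(c_1,\dots,c_n,x_1,\dots,x_n)$. In new variables $X$, define $J_0=\prod_jG_j$ and, for $i=1,\dots,n$,

$$e_i=4^imd,\qquad p_i=J_{i-1}^2-c_i(1+X_i^{e_i}),\qquad J_i=\det\Big(\frac{\partial p_l}{\partial X_j}\Big)_{l,j\le i}.$$

By induction, $\deg J_i\le e_1+\dots+e_i<e_{i+1}/2$ for $1\le i<n$, and also $\deg J_0<e_1/2$. So the leading form of $p_i$ is $-c_iX_i^{e_i}$, and $p_1,\dots,p_i$ form a Gröbner basis. Their quotient ring is free of rank $e_1\cdots e_i$ over $\Bbbk(c)[X_{i+1},\dots,X_n]$.

For $l\le i$, let $P_{il}(T)$ be the characteristic polynomial of multiplication by $X_l$ on this module. It is monic, and $P_{il}(X_l)=0$ whenever $p_1=\dots=p_i=0$. Define the finite sets

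$$V_i=\{\xi\in(K^a)^n\mid p_1(\xi)=\dots=p_i(\xi)=0,\ \xi_l=x_l\text{ for }l>i\},\qquad0\le i\le n.$$

For fixed nonzero complex values of $c$, the leading forms show that the complex solutions of $p_1=\dots=p_i=0$ satisfy

$$\max_{l\le i}|X_l|\le\max\{\text{const},\ \max_{l>i}|X_l|\}.\tag{4}$$

The same argument applies at each non-Archimedean place. There, $\max_l|\xi_l|$ is at most the maximum of $1$, the $|x_l|$, and the absolute values of the coefficients of the $p_l/c_l$. Since $p_l$ has degree at most $4^l$ in $c$, the points of $V_i$ have moderate height. So do the coefficients of $P_{il}$, since its roots are coordinates of these points.

We also need the implication

$$\xi\in V_{i+1},\ J_i(\xi)\ne0\quad\Longrightarrow\quad J_{i+1}(\xi)\ne0.\tag{5}$$

To prove it, apply the derivation $\partial/\partial c_{i+1}$ of $K^a$ to the equations for $\xi$. The first $i$ rows of the Jacobian matrix defining $J_{i+1}$ are independent and annihilate $(\partial\xi_l/\partial c_{i+1})_{l\le i+1}$. The last row maps this vector to $1+\xi_{i+1}^{e_{i+1}}=J_i(\xi)^2/c_{i+1}\ne0$. Hence all rows are independent.

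*Step 2. The tests.* Let $\mathcal T_i$ be the following list of polynomials in $X$:

$$G_1,\dots,G_m;\qquad J_i;\qquad X_l^{e_l/2}\ (l\le n);\qquad P_{il}^{(j)}(X_l)\ (l\le i,\ j\ge1);\qquad p_{i+1}\ (\text{if }i<n).$$

For $i<n$, apply Lemma 2.2 over $K_i=\Bbbk(c,x_{i+1},\dots,x_n)$ to each $\xi\in V_i$, together with the values of $\mathcal T_i$ at $\xi$. Let $\mathcal H_i$ be the union of the test sets, enlarged by the numerator of $P_{i+1,i+1}(x_{i+1})$. All the $\mathcal H_i$ are $M_1$-test sets for one moderate $M_1\ge20$.

Regard the members of $\mathcal H_i$ as polynomials in $t=x_{i+1}$, and let $Z_i\subset K^a$ be the set of their roots. Put

$$Z_i'=\{x_{i+1}\}\cup\{(\zeta+\zeta')/2\mid\zeta,\zeta'\in Z_i\}.$$

Let $E$ consist of the following elements, for all applicable $i$:

- the leading coefficients in $t$ of the members of $\mathcal H_i$;
- the elements of $Z_i'$ and their differences;
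- the coordinates of the points of $V_i$;
- the values of $\mathcal T_i$ on $V_i\cup V_{i+1}$, where $V_{n+1}=\emptyset$.

This set is Galois-stable, with moderate size and heights. Apply Lemma 2.3 over $K$ with $s=n+2$, taking its parameter so large that the tolerance $\theta$ in (i) satisfies $(M_1+1)\theta\le1/M_1$. We obtain an $M_2$-test set $\mathcal H'\subset\Bbbk[c,x]$ with $M_2$ moderate.

From each member of $\mathcal H'$, take the coefficient of the lowest occurring power of $c_n$. From that, take the coefficient of the lowest power of $c_{n-1}$, and continue down to $c_1$. The resulting nonzero polynomials in $x$ form $\mathcal H$. Put $D=2M_2$.

*Step 3. The embedding.* Choose $z$ in the given open set with coordinates algebraically independent over $\Bbbk$. Choose positive real values $c_1,\dots,c_n$ successively, each transcendental over the field generated so far. Take them so small that all members of $\mathcal H'$ are $1/M_2$-real at $(c,z)$, and that

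$$c_{i+1}|1+z_{i+1}^{e_{i+1}}|\le\tfrac12|J_i(\xi)|^2\quad\text{for all }\xi\in V_i\text{ with }J_i(\xi)\ne0.\tag{6}$$

The first condition holds once the chosen lowest terms dominate. The second can be met because $V_i$ and $J_i$ involve only $z,c_1,\dots,c_i$.

Extend $x\mapsto z$ and these values of $c$ to an embedding of $K^a$. Lemma 2.3 gives the involution $\dagger$. We call $a\in E$ *fixed* if $a^\dagger=a$. Fixed elements are $\theta$-real, and all elements of $E\cap K$ are fixed.

*Step 4. A path for one coordinate.* Let $i<n$. Differences of fixed elements of $Z_i'$ are fixed, so distinct fixed elements have distinct real parts. List those with real part at least $\operatorname{Re}z_{i+1}$ in increasing order as $t_0=z_{i+1},t_1,\dots,t_q$. Let $t(s)$, $s\ge0$, run along the polygon with these vertices and then along the ray $t_q+[0,\infty)$.

We claim that every $H\in\mathcal H_i$ is $1/M_1$-real on this path and can vanish only at vertices.

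Let $\alpha\in Z_i'$ be fixed. On each edge, and on the ray, $t-\alpha$ stays in the cone of (II) or in its negative. So it is $\theta$-real and can vanish only at a vertex.

Now let $\zeta$ be a root of $H$ that is not fixed. Then $\zeta^\dagger$ is a root of the same multiplicity. The element $\alpha=(\zeta+\zeta^\dagger)/2$ is fixed, and $\beta=\zeta-\alpha\ne0$ satisfies $\beta^\dagger=-\beta$. Hence $\mathrm i\beta$ is $\theta$-real, and

$$(t-\zeta)(t-\zeta^\dagger)=(t-\alpha)^2+(\mathrm i\beta)^2$$

is $2\theta$-positive. Multiplying the factors of $H$ and its leading coefficient proves the claim.

*Step 5. Induction.* We show that each $V_i$ contains a point $\xi^i$ with fixed coordinates, with $J_i(\xi^i)\ne0$, and with $\operatorname{Re}G_j(\xi^i)>0$ for all $j$. Start with $\xi^0=z$.

Given $\xi^i$ with $i<n$, lift $t(s)$ to a continuous path $\xi(s)$ starting at $\xi^i$ and satisfying

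$$p_1=\dots=p_i=0,\qquad X_{i+1}=t(s),\qquad X_l=z_l\quad(l>i+1).\tag{7}$$

By (6), $\operatorname{Re}p_{i+1}(\xi^i)>0$. The implicit function theorem gives a maximal interval $[0,s^*)$ on which the lift exists with $J_i\ne0$ and $p_{i+1}\ne0$.

Call $s$ *good* if all members of $\mathcal T_i$ are $1/20$-real at $\xi(s)$. The good set contains $0$ and is closed in $[0,s^*)$. We show that it is open.

For all but countably many $s$, the number $t(s)$ is transcendental over $\Bbbk(c,z_{i+2},\dots,z_n)$. For such $s$, the substitution $x_{i+1}\mapsto t(s)$ gives a new embedding of $K_i^a$. It maps $V_i$ onto the solutions of (7), and it passes $\mathcal H_i$ by Step 4. Lemma 2.2 therefore gives a solution $\xi'(s)$ of (7) with

$$\operatorname{ld}\big(T(\xi'(s)),\overline{T(\xi(s))}\big)\le1/20\qquad(T\in\mathcal T_i).$$

Let such values $s$ tend to a good $s_0$. The points $\xi'(s)$ are bounded by (4). Any cluster point $\xi'$ solves (7) at $s_0$ and satisfies $\operatorname{ld}(T(\xi'),T(\xi(s_0)))\le1/10$. Lemma 2.1, applied to each $P_{il}$, gives $\xi'=\xi(s_0)$. Local uniqueness of the lift now forces $\xi'(s)=\xi(s)$ near $s_0$. These $s$ are good, and by density so are all $s$ near $s_0$.

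Thus all of $[0,s^*)$ is good. Since $p_{i+1}$ does not vanish there, its real part stays positive. Since $t^{e_{i+1}/2}$ is $1/20$-real, we get

$$\operatorname{Re}J_i(\xi(s))^2\ge c_{i+1}\big(1+\tfrac12|t(s)|^{e_{i+1}}\big).\tag{8}$$

By (4) and $2\deg J_i<e_{i+1}$, this implies $s^*<\infty$. The cluster set of $\xi(s)$ at $s^*$ is connected and finite, so the path has a limit $\xi^*$. By (8), $J_i(\xi^*)\ne0$. Maximality then gives $p_{i+1}(\xi^*)=0$. Hence $\xi^*\in V_{i+1}$, and $J_{i+1}(\xi^*)\ne0$ by (5).

The product $J_0$ has no zero on the closed path. For $i=0$, this follows from (8). For $i\ge1$, it follows from $J_0^2=c_1(1+X_1^{e_1})$ and goodness. Each $G_j$ is therefore nonzero and $1/20$-real along the path, so it keeps a positive real part.

Finally, $t(s^*)$ is a root of $P_{i+1,i+1}$. By Step 4 it is a vertex, and so it is fixed. By Lemma 2.3(ii), the point $(\xi^*)^\dagger$ also solves (7) at $s^*$, and $T((\xi^*)^\dagger)=T(\xi^*)^\dagger$ for $T\in\mathcal T_i$. This value is within $1/10$ of $T(\xi^*)$ in $\operatorname{ld}$. Lemma 2.1 gives $(\xi^*)^\dagger=\xi^*$, so we may take $\xi^{i+1}=\xi^*$.

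*Step 6. Conclusion.* The polynomials $P_{nl}$ have coefficients in $\Bbbk(c)\subset\mathbb R$. Their derivatives are $\theta$-real at the roots $\xi^n_l$. Applying Lemma 2.1 to $\xi_l^n$ and its complex conjugate shows that $\xi^n$ is real. Hence $G_j(\xi^n)>0$ for all $j$. ∎

## 3. The Degree of the Penalty Function

Let $G_1,\dots,G_m$ be as in Theorem 2.1. For a real linear functional $\ell$ on polynomials of degree at most $2k+d$, and a number $L\ge1$, consider the following assumption.

**(A2)** For every nonzero real polynomial $q$ of degree at most $k$,

$$\ell(q^2G_j)\ge0\quad(j=1,\dots,m),\qquad e^{-L\deg q}\|q\|^2\le\ell(q^2)\le e^{L\deg q}\|q\|^2.$$

Recall that the Mahler measure $\mathrm M(q)$ is the exponential of the mean of $\log|q|$ on the unit torus. It is multiplicative and satisfies [17, Section 1.6]

$$\mathrm M(q)\le\|q\|,\qquad|q_\alpha|\le\mathrm M(q)\prod_i\binom{\deg_{x_i}q}{\alpha_i}.\tag{9}$$

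**Theorem 3.1** *There is a moderate $B_0$ such that, if (A2) holds with $k\ge B_0L$, then some $x\in\mathbb R^n$ satisfies $G_j(x)>0$ for all $j$.*

*Proof* Take $\mathcal H$ and $D$ from Theorem 2.1, with $D\ge m,n,d$. Let $h_1,\dots,h_S$ list the members of $\mathcal H$, the $G_j$ and the monomials $x_i^D$. Scale each by a positive constant to have Mahler measure $1$. Put

$$\theta=\frac1{4D},\qquad\Delta=(2D)^n,\qquad\beta=\frac{\theta}{(n+1)\Delta},\qquad R=\frac{20(n+1)^2\Delta^2S}{\beta}.$$

Then $S\le3D$, and $R$ is a moderate integer.

*Step 1. Concentration.* Let $A=\lceil12S^2RD(L+2n)\rceil$, and choose $B_0$ so that $k\ge3ASRD$. For $a\in\{0,\dots,3A\}^S$, put $\Lambda(a)=\log\ell(h^{2Ra})$. By (A2) and (9),

$$|\Lambda(a)|\le W:=3ASRD(L+2n).$$

By the Cauchy–Schwarz inequality, $\Lambda$ is convex along coordinate lines. On each such line, the second differences at $A,\dots,2A$ therefore add up to at most $4W/A$. Averaging over $\{A,\dots,2A\}^S$ gives a point $a$ where the $S$ coordinate second differences add up to at most $4SW/A^2\le1$.

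Put $\ell_a(p)=\ell(h^{2Ra}p)/\ell(h^{2Ra})$. This is also defined for $p=h_i^{-2R}$. We can choose $\mu_i>0$ so that $y_i=h_i/\mu_i$ satisfies

$$\ell_a(y_i^{2R})=\ell_a(y_i^{-2R})\le e^{1/2}.$$

Let $v_i=y_i-1$ for the entries coming from the $G_j$, and let $v_i=y_i^2-1$ for the others. For $1\le j\le R/2$, Bernoulli's inequality gives

$$y^{2R}(y^2-1)^{2j}\le(2j/R)^{2j}(y^{4R}+1)\qquad(y\in\mathbb R).$$

For $y\ge0$, the same holds with $y-1$ in place of $y^2-1$.

A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. If it is nonnegative on $[0,\infty)$, it equals $s_0+ys_1$ with sums of squares $s_0,s_1$, with no increase in degree. Thus (A2) gives $\ell_a(v_i^{2j})\le4(2j/R)^{2j}$.

By Hurwitz [18], $\sum_i(\alpha_i/|\alpha|)v_i^{2|\alpha|}-v^{2\alpha}$ is a sum of squares in $v$. Together with the Cauchy–Schwarz inequality, this yields

$$|\ell_a(v^\alpha)|\le2(2|\alpha|/R)^{|\alpha|}\qquad(1\le|\alpha|\le R/2).\tag{10}$$

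*Step 2. A complex point.* We claim that some $z\in\mathbb C^n$ has $|v_i(z)|<\theta$ for all $i$. Suppose not. Homogenize the $v_i$ to forms $W_i(\xi_0,\dots,\xi_n)$ of degree $2D$, and put $W_0=\xi_0^{2D}$. Then

$$\max_{i\ge1}|W_i(\xi)|\ge\theta|W_0(\xi)|.$$

The forms $W_1,\dots,W_S$ have no common projective zero, since the monomials $x_i^D$ exclude zeros at infinity. Define

$$\mathcal R(\omega,b)=\operatorname{Res}(N_0,\dots,N_n),\qquad N_l=\sum_{i=1}^S\omega_{li}W_i-b_lW_0.$$

Then $\mathcal R(\cdot,0)$ is not identically zero. As a function of one form $N_l$, the resultant is either identically zero or a constant times a product of values of $N_l$ at $\Delta$ nonzero points [19, Chapter 3].

Let the $\omega_{li}$ be independent and uniform on the unit circle. At a nonzero point $\xi$, apply Jensen's formula to the coefficient of the largest $|W_i(\xi)|$, $i\ge1$. It shows that replacing $0$ by $b_l$ increases $\mathbb E\log|N_l(\xi)|$ by at most $|b_l|/\theta$. Changing one $b_l$ at a time, we obtain

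$$\mathbb E\log|\mathcal R(\omega,b)|\le\mathbb E\log|\mathcal R(\omega,0)|+1\qquad\text{when all }|b_l|=\beta.$$

Average over these $b$. For some $\omega$, the polynomial $P(b)=\mathcal R(\omega,\beta b)/\mathcal R(\omega,0)$ has $P(0)=1$ and $\mathrm M(P)\le e$. By (9), $|P_\alpha|\le e\Delta^{|\alpha|}$.

The polynomial $P(\beta^{-1}\omega v(x))$ vanishes identically, because the corresponding forms have the common zero $(1,x)$. Apply $\ell_a$, extended complex-linearly, and use (10):

$$1\le2e\sum_{j=1}^{(n+1)\Delta}\Big(\frac{(n+1)\Delta S}{\beta}\cdot\frac{2j}R\Big)^j\le2e\sum_{j\ge1}10^{-j}<1.$$

This contradiction proves the claim.

On the nonempty open set where all $|v_i|<\theta$, the members of $\mathcal H$ are $1/D$-real and $\operatorname{Re}G_j>0$. Theorem 2.1 finishes the proof. ∎

We return to $(P)$. If a linear functional $\ell$ is nonnegative on $Q_N$, then

$$|\ell(q^2x^\alpha)|\le\ell(q^2)\qquad(2\deg q+|\alpha|\le2N).\tag{11}$$

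For squared monomials, this follows inductively from the ball constraint. The general case follows from the Cauchy–Schwarz inequality. In particular, a nonzero such functional has $\ell(1)>0$.

The next lemma shows that smoothing $\ell$ produces the two-sided estimate in (A2).

**Lemma 3.1** *Suppose that (A1) holds, that $\ell$ is nonnegative on $Q_{k+d}$, and that $\ell(1)=1$. For $0<\delta\le1/2$, put*

$$\eta=\frac\delta{6d},\qquad L=2\log\frac{10(n+1)}\eta,\qquad q_u(x)=q(x+\eta u),\qquad\tilde\ell(q)=\mathbb E\,\ell(q_u),$$

*where $u$ is uniform on $[-1,1]^n$. Then $\tilde\ell$ satisfies the two-sided estimate in (A2). Moreover, for $\deg q\le k$ and $g\in\{f,g_1,\dots,g_m\}$,*

$$\tilde\ell(q^2g)\le\mathbb E\,\ell(q_u^2g)+\tfrac\delta3\,\tilde\ell(q^2).\tag{12}$$

*Proof* Let $s=\deg q$. We have $\|q_u\|\le2^s\|q\|$ and $\|g_u-g\|\le(1+\eta)^d-1\le\delta/3$. With (11), these give the upper estimate and (12).

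The orthonormal Legendre polynomial of degree $j$ has norm at most $5^j$, and there are at most $(n+1)^s$ monomials of degree at most $s$. Hence every real polynomial $r(u)$ of degree at most $s$ satisfies

$$\sum_\alpha r_\alpha^2\le(25(n+1))^s\,\mathbb E\,r(u)^2.$$

This is an inequality between quadratic forms, so we may substitute polynomials for the $r_\alpha$ and apply $\ell$. With $b_\alpha=\partial^\alpha q/\alpha!$, we get

$$\eta^{2s}\sum_\alpha\ell(b_\alpha^2)\le(25(n+1))^s\,\tilde\ell(q^2).$$

Now apply $\ell$, in the variable $x$, to the identity $q(y)=\sum_\alpha b_\alpha(x)(y-x)^\alpha$. By (11) and the Cauchy–Schwarz inequality, $\|q\|\le2^s\sum_\alpha\ell(b_\alpha^2)^{1/2}$. Therefore $\|q\|^2\le e^{Ls}\tilde\ell(q^2)$. ∎

**Theorem 3.2** *There is an absolute constant $C$ such that the following holds with $B=2^{\nu^C}$. Suppose that (A1) holds and $0<\delta\le\varepsilon\le1/2$.*

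*(a) If $\mathcal F_\delta=\emptyset$, then $-1\in Q_N$ for all $N\ge B\log(1/\delta)$.*

*(b) If $\mathcal F_\delta\ne\emptyset$, then $f-\varphi(\delta)+\varepsilon\in Q_N$ for all $N\ge B\varepsilon^{-1/2}\log^2(1/\delta)$.*

*Proof* Take $L$ from Lemma 3.1. Take $B_0$ from Theorem 3.1, large enough for both $m$ and $m+1$ polynomials, and let $k=\lceil B_0L\rceil$. Both $L$ and $k$ are at most a moderate multiple of $\log(1/\delta)$.

(a) Suppose that $-1\notin Q_{k+d}$. Separation gives a functional $\ell$ that is nonnegative on $Q_{k+d}$, and we normalize it by $\ell(1)=1$. By Lemma 3.1, $\tilde\ell$ satisfies (A2) with $G_j=\delta-g_j$. These polynomials are nonzero, since $\ell(G_j)\ge\delta$. Theorem 3.1 gives a point of $\mathcal F_\delta$, a contradiction.

(b) Put

$$\gamma=\varphi(\delta)-\varepsilon,\qquad r=\big\lceil\varepsilon^{-1/2}\log(4+24\cdot4^ke^{Lk}/\delta)\big\rceil,\qquad N=k+(r+1)d.$$

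This $N$ has the required size. Suppose that $f-\gamma\notin Q_N$. Separation gives $\ell$, nonnegative on $Q_N$, with $\ell(1)=1$ and $\ell(f)\le\gamma$. By (11), $\gamma\ge-1$. The polynomial $w=f-\gamma-\varepsilon/3$ thus satisfies $\ell(w)\le-\varepsilon/3$, and $\ell(q^2(2-w))\ge0$ for $\deg q\le k+rd$.

Let $\Psi(t)=T_r(1-t)^2$, where $T_r$ is the Chebyshev polynomial. Then $0\le\Psi\le1$ on $[0,2]$. So $2-t\Psi(t)\ge0$ for all $t\le2$, and the univariate representation gives

$$\ell(q^2w\Psi(w))\le2\ell(q^2)\le2\|q\|^2\qquad(\deg q\le k).\tag{13}$$

The function $\Psi(\min\{t,0\})$ is convex, nonincreasing and at most $\Psi(t)+1$. Subtracting its tangent line at $-\varepsilon/3$ from $\Psi+1$ therefore leaves a sum of squares. Hence

$$Z:=\ell(\Psi(w))\ge\Psi(-\varepsilon/3)-1\ge\tfrac14e^{r\sqrt\varepsilon}-1\ge6\cdot4^ke^{Lk}/\delta.$$

The functional $\ell_1(p)=\ell(\Psi(w)p)/Z$ satisfies the hypotheses of Lemma 3.1. For $\deg q\le k$, relations (12) and (13) and the lower estimate in (A2) give

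$$\tilde\ell_1(q^2w)\le\frac{2\cdot4^k\|q\|^2}Z+\frac\delta3\tilde\ell_1(q^2)\le\frac{2\varepsilon}3\tilde\ell_1(q^2).$$

Thus $\tilde\ell_1$ satisfies (A2) for the polynomials $G_j=\delta-g_j$ and

$$G_0=2\varepsilon/3-w=\varphi(\delta)-f.$$

They are nonzero, since $\ell$ is positive on each. Theorem 3.1 gives $x\in\mathcal F_\delta$ with $f(x)<\varphi(\delta)$, which is impossible. ∎

## 4. Computational Aspects and an Example

We first express the bound in terms of the penalty parameter. In this section, the absolute constant in $B$ may be enlarged.

**Theorem 4.1** *Suppose that (A1) holds and $(P)$ is feasible. Let $\rho\ge1$ and $0<\kappa\le1$ satisfy*

$$f(x)+\rho\sum_{j=1}^m\max\{g_j(x),0\}^\kappa\ge f^*\qquad\text{whenever }x_1^2+\dots+x_n^2\le4.\tag{14}$$

*Then, for $0<\varepsilon\le1/2$,*

$$f-f^*+\varepsilon\in Q_k\qquad\text{for all }k\ge B\kappa^{-2}\varepsilon^{-1/2}\log^2(\rho/\varepsilon).$$

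*Proof* Put $\delta=n^{-1}(\varepsilon/(2m\rho))^{1/\kappa}$. Then $\delta\le\varepsilon/2$, and $\mathcal F_\delta$ lies in the ball of radius $2$. By (14), $\varphi(\delta)\ge f^*-\varepsilon/2$. Apply Theorem 3.2(b) with error $\varepsilon/2$, and add the nonnegative constant $\varphi(\delta)-f^*+\varepsilon/2$. ∎

**Remark 4.1** The cases $\kappa=1$ and $\kappa=1/2$ are the two exact penalty functions discussed in [4]. By the Łojasiewicz inequality, every feasible problem satisfying (A1) satisfies (14) for some $\rho$ and $\kappa$. So Theorem 4.1 recovers the error $O(k^{-2}\log^4k)$. The lower bounds in [10] [11] show that this dependence on the accuracy cannot be improved in general.

For rational data, no penalty parameter needs to be known. We use the following result of Jeronimo, Perrucci and Tsigaridas [20]. Let a compact set in $\mathbb R^s$, $s\ge2$, be defined by $r$ non-strict polynomial inequalities. Suppose that these polynomials and an objective polynomial have integer coefficients bounded by $H$, and degrees bounded by an even number $e$. If the minimum is nonzero, its absolute value is at least

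$$\big(2^{4-s/2}\max\{H,2s+2r\}\,e^s\big)^{-s2^se^s}.\tag{15}$$

**Theorem 4.2** *Suppose that (A1) holds and that all coefficients are rational, with a common denominator at most $2^\tau$, where $\tau\ge1$.*

*(a) If $(P)$ is infeasible, then $-1\in Q_k$ for all $k\ge B\tau$.*

*(b) If $(P)$ is feasible and $0<\varepsilon\le1/2$, then $f-f^*+\varepsilon\in Q_k$ for all $k\ge B\varepsilon^{-1/2}(\tau+\log(1/\varepsilon))^2$.*

*Proof* Consider the compact set $\{(x,t)\mid g_j(x)\le t\text{ for all }j,\ 0\le t\le1\}$.

In case (a), it is empty or the minimum of $t$ on it is positive. By (15), $\mathcal F_\delta=\emptyset$ for some $\delta\le1/2$ such that $\log(1/\delta)$ is at most a moderate multiple of $\tau$. Apply Theorem 3.2(a).

In case (b), choose a rational $\gamma\in[f^*-\varepsilon/2,f^*)$ with denominator at most $4/\varepsilon$, and add the constraint $f(x)\le\gamma$. The same argument gives $\varphi(\delta)\ge\gamma$ for some $\delta\le\varepsilon/2$, where $\log(1/\delta)$ is at most a moderate multiple of $\tau+\log(1/\varepsilon)$. Apply Theorem 3.2(b) with error $\varepsilon/2$. ∎

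The following example shows that Theorem 4.2(a) cannot hold with a bound subexponential in $n$. It combines repeated squaring with a parity obstruction of the kind used by Jacobi and Prestel [21].

*Example 4.1* In $n=p+2$ variables, consider the unit ball constraint together with

$$w_1\ge\tfrac12,\qquad w_{i+1}\ge w_i^2\ \ (i<p),\qquad x\ge w_p,\qquad y\ge w_p,\qquad xy\le0.$$

This system is infeasible. After normalization, it has $d=2$, $m=n+2$ and $\tau=O(\log n)$. We claim that $-1\in Q_k$ requires $k\ge c\,2^{n/2}$ for an absolute constant $c>0$.

*Proof* Substitute $w_i=2^{-2^{i-1}}$, so that $\sum_iw_i^2<1/2$. For a form $q(x,y)$ of degree $j\le2k$, define

$$\ell(q)=\lambda_j\int_1^2q\big(1,(-1)^{j+1}s\big)\,ds,\qquad\lambda_j=\Gamma^{j^2-4kj},$$

and extend linearly. Then $\ell(1)=1$.

By Legendre expansion, there is an absolute constant $C_1>1$ with the following property on both segments of integration. For forms $q,q'$ of degree at most $k$ and monomials $g$ of degree at most $2$,

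$$\int q^2\ge C_1^{-k}\|q\|^2,\qquad\Big|\int qq'g\Big|\le C_1^k\|q\|\|q'\|.$$

Take $\Gamma=8(k+1)C_1^{2k}$. For a polynomial $q$ with homogeneous parts $q_i$, put $N_e=\sum_i\lambda_{2i+e}\|q_i\|^2$, provided $2\deg q+e\le2k$. We have

$$\lambda_{i+i'+e}=\Gamma^{-(i-i')^2}\sqrt{\lambda_{2i+e}\lambda_{2i'+e}},\qquad\Gamma^{-4k}N_e\le N_{e+1}\le\Gamma^{-1}N_e.$$

Each $g\in\{1,x,y,-xy\}$ is at least $1$ on the segment used for its degree $e$. The diagonal terms therefore dominate, and $\ell(q^2g)\ge\frac12C_1^{-k}N_e$. For every monomial $g$ of degree $e\le2$, we also have $|\ell(q^2g)|\le(k+1)C_1^kN_e$.

Within the degree limit, it follows that $\ell(q^2)\ge0$, $\ell(q^2xy)\le0$, and

$$\ell(q^2(x^2+y^2))\le\tfrac12\ell(q^2),\qquad\min\{\ell(q^2x),\ell(q^2y)\}\ge\Gamma^{-4k-1}\ell(q^2).$$

If $w_p\le\Gamma^{-4k-1}$, then $\ell$ is nonnegative on $Q_k$, so $-1\notin Q_k$. Since $\log\Gamma=O(k)$, a certificate requires $2^{p-1}=O(k^2)$. ∎

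Thus, for quadratic problems satisfying (A1) with $m$ and $\tau$ polynomial in $n$, the worst-case order of an infeasibility certificate lies between $2^{\Omega(n)}$ and $2^{n^{O(1)}}$. We have not optimized the exponent in $B$, and the bounds are not intended as practical choices of $k$. Whether one can take $B=(md)^{O(n)}$ remains open.
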